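# Denoising Score Distillation Revisited: From One Sum of Squares to the Clean Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Score distillation can turn a diffusion model trained on noisy data into a generator that is closer to the clean distribution than its teacher. Chen et al. (2025) proved this for low-rank Gaussian data by finding the global minimizers of the distillation loss and computing their Wasserstein error. We give a short, self-contained proof of their full theorem. At each noise level, the loss is a constant plus two nonnegative terms. Setting the first to zero determines the generator's subspace, and setting the second to zero then determines its scale. The Wasserstein identity follows from the Pythagorean theorem. The proof uses no matrix inversion formula, trace inequality, convexity argument or formula for the distance between Gaussians.

## 1 Introduction

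Diffusion models [1] generate samples through many evaluations of a learned score. Score distillation [2, 3] uses that score to train a separate generator, which can then sample in one step. Chen et al. [4] observed that when the teacher has seen only noisy data, the student can be the better model of the clean data. Their main theorem explains this in a linear setting: every optimal rank-$r$ student lives on the clean $r$-dimensional subspace of $\mathbb R^d$, and improves the squared Wasserstein error by exactly $(d-r)\sigma^2$, where $\sigma$ is the noise level of the data.

Rank constraints are known to select principal subspaces under other objectives, including maximum likelihood [5], the quadratic Wasserstein loss [6] and the Wasserstein GAN loss [7]. For the Fisher divergence averaged over the student, which is the loss considered here, Tyurin [8] analyzes gradient descent on the means of Gaussian mixtures. Zhang et al. [9] extend the method of [4] to general corruption operators.

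The closest earlier argument is the proof in [4], which rests on five lemmas. It expands the loss into traces with the Woodbury identity and finds the best subspace through von Neumann's trace inequality and an analysis of equality. It then diagonalizes the generator's Gram matrix, minimizes a strictly convex function of each eigenvalue, and applies the Wasserstein formula for commuting Gaussian covariances.

We replace this optimization with one observation. **In the $d-r$ directions that the generator does not use, its diffused samples are pure noise, and these directions alone account for the entire minimum loss.** Splitting a sample accordingly gives an identity from which the minimizers can be read off.

Orthogonal splitting itself is a familiar device. It is used in [10] to decompose the score of data supported on a subspace, and our Wasserstein step adapts the projection argument of Feizi et al. [6, Lemma 2]. The theorem is due to [4]. This note contributes the following:

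- **A Sum-of-Squares Identity for the Loss:** Eq. (5) gives the minimum value and all minimizers, separately at each noise level.
- **An Elementary Proof at Full Strength:** We obtain every conclusion of [4, Theorem 1] under the same hypotheses, without any of its five lemmas.

## 2 Background

### 2.1 Score Distillation

Diffusing a distribution to time $t$ means adding independent $\mathcal N(0,\sigma_t^2I_d)$ noise. The score of a density $p$ is $\nabla\log p$, and for $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ it is $x\mapsto-\Sigma^{-1}x$. The idealized distillation loss of [3] is the mean squared difference between the scores of the diffused teacher and the diffused student, evaluated on samples of the latter.

### 2.2 Wasserstein Distance

For distributions $p,q$ with finite second moments,

$$W_2^2(p,q):=\inf\mathbb E\|y-x\|^2<\infty,$$

where the infimum runs over all couplings, that is, random pairs $(y,x)$ with $y\sim p$ and $x\sim q$. We need only this definition. Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{col}(M)$ is the column space of $M$.

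## 3 Theory

We work in the setting of [4]. Fix integers $1\le r<d$ and a corruption level $\sigma>0$.

**Assumption 1 (Clean Data).** The clean distribution is $p_X=\mathcal N(0,EE^T)$, where $E\in\mathbb R^{d\times r}$ and $E^TE=I_r$.

**Assumption 2 (Exact Noisy Teacher).** The teacher represents $p_{Y,\sigma}=\mathcal N(0,EE^T+\sigma^2I_d)$ exactly. Its score at time $t$ is therefore

$$s_{\sigma,\sigma_t}(x)=-\bigl(EE^T+(\sigma^2+\sigma_t^2)I_d\bigr)^{-1}x.$$

**Assumption 3 (Linear Student).** The generator is $G_\theta(z)=UV^Tz$, where $z\sim\mathcal N(0,I_d)$ and $\theta=(U,V)$ with $U,V\in\mathbb R^{d\times r}$.

The student's law is $p_{G_\theta}=\mathcal N(0,UV^TVU^T)$, which diffuses to $p^{\sigma_t}_{G_\theta}=\mathcal N(0,UV^TVU^T+\sigma_t^2I_d)$. Given a measurable schedule with $0<\sigma_{\min}\le\sigma_t\le\sigma_{\max}<\infty$, the loss is

$$\mathcal L(\theta):=\int_0^1\ell_t(\theta)\,dt,\qquad \ell_t(\theta):=\mathbb E_{x_t\sim p^{\sigma_t}_{G_\theta}}\bigl\|s_{\sigma,\sigma_t}(x_t)-\nabla\log p^{\sigma_t}_{G_\theta}(x_t)\bigr\|^2.\tag{1}$$

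**Theorem 1 (Chen et al. [4]).** *Under Assumptions 1–3 and for any such schedule, the global minimizers of $\mathcal L$ over*

$$\Theta:=\{(U,V):U^TU=I_r,\ V^TV\succ0\}$$

*are exactly the pairs with*

$$U=EQ\ \text{ for some orthogonal }Q,\qquad V^TV=(1+\sigma^2)I_r.\tag{2}$$

*Every minimizer $\theta^*$ has $p_{G_{\theta^*}}=\mathcal N(0,(1+\sigma^2)EE^T)$, and*

$$W_2^2(p_{G_{\theta^*}},p_X)=W_2^2(p_{Y,\sigma},p_X)-(d-r)\sigma^2<W_2^2(p_{Y,\sigma},p_X).\tag{3}$$

*Proof sketch.* Each direction orthogonal to $\operatorname{col}(U)$ incurs a positive cost, which is smallest exactly when that direction is also orthogonal to $\operatorname{col}(E)$. When the two subspaces agree, the remaining cost is zero exactly when the student matches the teacher's covariance on them. The optimal student is thus the projection of the teacher onto $\operatorname{col}(E)$, and projecting lowers the cost of every coupling with $p_X$ by $(d-r)\sigma^2$. Appendix B.1 gives the complete proof.

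## 4 Conclusion

The linear theory of denoising score distillation follows from two orthogonal splittings. Splitting the student's samples along its own subspace identifies the minimizers. Splitting the teacher's samples along the clean subspace gives the Wasserstein gain.

# Appendix

## A Discussions and Limitations

**Choice of Schedule.** The proof shows that every $\ell_t$ has the same minimizers. A single noise level therefore suffices to identify the clean subspace. The schedule affects the minimum value, which is

$$\min_\Theta\mathcal L=(d-r)\int_0^1\frac{\sigma^4}{\sigma_t^2(\sigma_t^2+\sigma^2)^2}\,dt.$$

**Scope.** As in [4], the result concerns global minimizers with exact scores and a student of the correct rank. It does not address training dynamics or score estimation. Our comparison is with the proof in [4], the only earlier proof known to us. The follow-up [9] also has a theoretical appendix, which we have not examined.

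## B Proofs

### B.1 Proof of Theorem 1

We rewrite the loss, read off its minimizers, and compare couplings.

**The loss as a sum of squares:** Fix $t$ and $\theta\in\Theta$, and put

$$\tau=\sigma_t^2,\qquad A=EE^T+(\sigma^2+\tau)I_d,\qquad B=UV^TVU^T+\tau I_d,\qquad D=B^{-1}-A^{-1}.$$

Then $\ell_t(\theta)=\mathbb E\|Dx_t\|^2$ with $x_t\sim\mathcal N(0,B)$. Let $w_1,\dots,w_{d-r}$ be an orthonormal basis of $\operatorname{col}(U)^\perp$. Since $UU^T+\sum_jw_jw_j^T=I_d$, we can realize $x_t$ as

$$x_t=U\xi+\sqrt\tau\sum_jg_jw_j,\tag{4}$$

where $\xi\sim\mathcal N(0,V^TV+\tau I_r)$ and the $g_j\sim\mathcal N(0,1)$ are all independent. Cross terms have mean zero, so

$$\ell_t(\theta)=\tau\sum_j\|Dw_j\|^2+\mathbb E\|DU\xi\|^2.$$

Because $Bw_j=\tau w_j$, we have $Dw_j=(\tau^{-1}I_d-A^{-1})w_j$. The matrix $\tau^{-1}I_d-A^{-1}$ acts as the scalar $a$ on $\operatorname{col}(E)^\perp$ and as the scalar $b$ on $\operatorname{col}(E)$, where

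$$a=\frac1\tau-\frac1{\sigma^2+\tau},\qquad b=\frac1\tau-\frac1{1+\sigma^2+\tau},\qquad 0<a<b.$$

The component of $w_j$ in $\operatorname{col}(E)$ has length $\|E^Tw_j\|$, so Pythagoras gives $\|Dw_j\|^2=a^2+(b^2-a^2)\|E^Tw_j\|^2$. With $m_t:=(d-r)\tau a^2$, which does not depend on $\theta$, we obtain

$$\boxed{\ \ell_t(\theta)=m_t+\tau(b^2-a^2)\sum_j\|E^Tw_j\|^2+\mathbb E\|DU\xi\|^2.\ }\tag{5}$$

**Reading off the minimizers:** By (5), $\ell_t(\theta)\ge m_t$, with equality exactly when the last two terms both vanish.

The sum over $j$ vanishes if and only if $\operatorname{col}(U)^\perp\subseteq\operatorname{col}(E)^\perp$. These spaces have the same dimension, so this says that $U=EQ$ for a square matrix $Q$, and then $Q^TQ=U^TU=I_r$.

The last term vanishes if and only if $DU=0$, since $\xi$ has nonsingular covariance. When $U=EQ$, we have $AU=(1+\sigma^2+\tau)U$. Using also $BU=U(V^TV+\tau I_r)$, we get

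$$DU=0\iff BU=(1+\sigma^2+\tau)U\iff V^TV=(1+\sigma^2)I_r.$$

Hence $\ell_t(\theta)=m_t$ for every $t$ if (2) holds, and $\ell_t(\theta)>m_t$ for every $t$ otherwise. Condition (2) is met by $(E,\sqrt{1+\sigma^2}\,E)\in\Theta$, and $m_t\le(d-r)/\sigma_{\min}^2$ is integrable. Integrating over $t$ shows that the minimizers of $\mathcal L$ are exactly the pairs (2). Each has covariance $UV^TVU^T=(1+\sigma^2)EE^T$.

**Wasserstein identity:** Let $P=EE^T$, the orthogonal projection onto $\operatorname{col}(E)$, and let $(y,x)$ be any coupling of $p_{Y,\sigma}$ and $p_X$. Then $x\in\operatorname{col}(E)$ almost surely and $y-Py\sim\mathcal N(0,\sigma^2(I_d-P))$. By Pythagoras,

$$\mathbb E\|y-x\|^2=\mathbb E\|Py-x\|^2+(d-r)\sigma^2.\tag{6}$$

Since $Py\sim\mathcal N(0,(1+\sigma^2)P)$, the pair $(Py,x)$ couples $p_{G_{\theta^*}}$ and $p_X$. Every coupling $(y',x)$ of these two laws arises in this way: take $y=y'+\sigma(I_d-P)\epsilon$ with $\epsilon\sim\mathcal N(0,I_d)$ independent of $(y',x)$. Taking infima in (6) gives the equality in (3). The inequality is strict because $(d-r)\sigma^2>0$. ∎

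### B.2 A Remark on Nonlinear Generators

This remark is not needed for Theorem 1. The same proof applies to $G(z)=Uh(z)$, where $U^TU=I_r$ and $h:\mathbb R^d\to\mathbb R^r$ is any measurable map with $\mathbb E\|h(z)\|^2<\infty$.

Indeed, (4) holds with $\xi=h(z)+\sqrt\tau\,\eta$ for an independent $\eta\sim\mathcal N(0,I_r)$. The density $q$ of $\xi$ is smooth and positive, and $\nabla\log q(\xi)=-\tau^{-1/2}\mathbb E[\eta\mid\xi]$ is square integrable. The student's score at $x_t$ is

$$U\nabla\log q(\xi)-\tau^{-1/2}\sum_jg_jw_j.$$

Cross terms again have mean zero, so (5) holds with its last term replaced by $\mathbb E\|A^{-1}U\xi+U\nabla\log q(\xi)\|^2$.

When $U=EQ$, this term vanishes exactly when $\nabla\log q(v)=-v/(1+\sigma^2+\tau)$ for all $v$, that is, when $\xi\sim\mathcal N(0,(1+\sigma^2+\tau)I_r)$. Dividing characteristic functions shows that this is equivalent to $h(z)\sim\mathcal N(0,(1+\sigma^2)I_r)$, a condition that does not involve $t$. The minimizers over this larger class therefore also have law $\mathcal N(0,(1+\sigma^2)EE^T)$ and satisfy (3).
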